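# GHF: Learning Any Mixture of Gaussian Kernels in Polynomial Time from One Sample Path on Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral kernel learning aims to predict as well as a learner who has been told the right translation-invariant kernel. Methods that reweight a fixed pool of random features, such as tuned random features (TRF), can need exponentially many features in the input dimension $d$ to do so. We give a polynomial-time method, grown Hermite features (GHF), for i.i.d. standard Gaussian inputs. Suppose the target is one sample path of a Gaussian process whose kernel is an unknown mixture of Gaussian kernels, with any number of components, any metrics and any bandwidths. Using $\mathrm{poly}(d,N,1/\varepsilon)$ examples and real-arithmetic operations, GHF comes within $\varepsilon$ of the Bayes risk of a learner who knows the kernel and has $N$ examples. The guarantee extends to every translation-invariant kernel of polynomially bounded mean frequency, once that kernel is perturbed by an inverse-polynomial multiple of its own average over length-scales. The proof rests on a dimension-free anti-concentration lemma for Gaussian matrices, and on an inequality that controls the high Hermite degrees of the process by the fresh randomness in its low degrees. The degree of the polynomial is very large.

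## 1 Introduction

A kernel method is only as good as its kernel, and in high dimension a poor choice is expensive. A target that is a sum of a few functions of hidden linear projections is easy for a kernel that knows the projections. It can be exponentially hard for any kernel that does not.

Random Fourier features (Rahimi and Recht 2007) turn the choice of a translation-invariant kernel into the choice of a spectral measure. Shilton et al. (2022) proposed learning this measure nonparametrically. Their TRF algorithm draws frequencies from a reference density and tunes a smooth weight function on them by convex optimisation, with the aim of searching all translation-invariant kernels efficiently. Their analysis concerns the limit of infinitely many examples and features, and leaves a quantitative question open. *Can a learner who does not know the kernel match one who does, at only polynomial cost in data and time?* For TRF the answer is no (section 6).

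In this paper we show that the answer is yes for a large nonparametric family, when the inputs are standard Gaussian and the target is a sample path of the process. The family consists of all mixtures of Gaussian kernels with arbitrary metrics. It contains the squared-exponential, Matérn, rational quadratic and Laplace kernels, and is closed under averages, products and linear maps of the input. Nothing is assumed about the number of components, their ranks, their bandwidths or their separation. The kernel can be learned even when the sample path is faint and is added to an independent function with a bounded fourth moment. As a consequence we obtain smoothed guarantees for all translation-invariant kernels of polynomially bounded mean frequency.

Our algorithm builds features of high degree by multiplying features of low degree, and uses the data to discard most of the products. It works because a Gaussian spectral density ties high frequencies to low ones, and because each degree of a sample path carries randomness that much lower degrees have not revealed.

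The result concerns polynomial-time learnability, and we make no claim of practical efficiency. The learned kernel has finite rank and polynomial features. We do not recover the mixture itself.

### 1.1 Notation

The input distribution is $\gamma=N(0,I_d)$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\gamma)$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. The orthogonal projector onto $X$ is $\Pi_X$, and $U\ominus W$ is the orthogonal complement of $W$ in $U$. The direction of a frequency $\omega$ is $u=\omega/|\omega|$. We write $\pi_n(\lambda)=e^{-\lambda}\lambda^n/n!$ and $N_\Sigma=N(0,\Sigma)$. The constants in $\lesssim$ and the exponents in $\mathrm{poly}$ are absolute. Time is counted in exact real arithmetic, with Gaussian sampling and symmetric eigendecomposition available at polynomial cost.

## 2 Background: Fourier and Hermite Features

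Let $e_\omega(x)=e^{i\omega\cdot x}$. By Bochner's theorem, a real continuous translation-invariant kernel has the form $K(x,x')=\int e_\omega(x-x')\,\rho(d\omega)$ for a symmetric measure $\rho$. It is *normalised* if $\rho$ has mass 1. Its integral operator on $L^2(\gamma)$ is $T_K=\int e_\omega e_\omega^*\,d\rho$. A centred Gaussian process $g\sim\mathrm{GP}(K)$ satisfies
$$\operatorname{Var}\langle g,p\rangle=\langle p,T_Kp\rangle=\int|\langle p,e_\omega\rangle|^2\,\rho(d\omega).\tag{1}$$

A *mixture of Gaussian kernels* is a kernel
$$K(x,x')=\int K_\Sigma(x,x')\,\nu(d\Sigma),\qquad K_\Sigma(x,x')=e^{-(x-x')^{\rm T}\Sigma(x-x')/2},$$
where $\nu$ is any measure of mass at most 1 on positive semidefinite matrices. Its spectral measure is $\int N_\Sigma\,d\nu$. We abbreviate $T_{K_\Sigma}$ to $T_\Sigma$. Any normalised kernel $K_0$, with spectral measure $\rho_0$, gives such a mixture by averaging over length-scales:
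$$K_0^\sharp(x,x')=\mathbb E_{\xi\sim N(0,1)}K_0(\xi x,\xi x')=\int K_{\omega\omega^{\rm T}}(x,x')\,\rho_0(d\omega).$$

A subspace $\mathcal U\subset L^2(\gamma)$ is an *$\varepsilon$-cover* for $K$ if $\langle p,T_Kp\rangle\le\varepsilon^2$ for all unit $p\perp\mathcal U$. Equivalently, $\operatorname{dist}(h,\mathcal U)\le\varepsilon\|h\|_{\mathcal H_K}$ for every $h$ in the reproducing kernel Hilbert space $\mathcal H_K$.

Let $R_N(K)$ be the Bayes risk, in squared $L^2(\gamma)$ error, of estimating $f\sim\mathrm{GP}(K)$ from $N$ examples with Gaussian noise when $K$ is known. Given the inputs, the posterior mean lies in a fixed subspace of dimension at most $N$. Hence (Micchelli and Wahba 1981)
$$R_N(K)\ge\sum_{j>N}\lambda_j(K),\tag{2}$$
where $\lambda_1(K)\ge\lambda_2(K)\ge\dots$ are the eigenvalues of $T_K$.

We identify a polynomial in a formal variable $z$ with an element of $L^2(\gamma)$ through $z^\beta\mapsto\prod_i\mathrm{He}_{\beta_i}(x_i)$, where $\mathrm{He}_j$ is the monic Hermite polynomial. Thus $\|z^\beta\|^2=\beta!$. The spaces $\mathcal P_m$ of homogeneous polynomials of degree $m$ decompose $L^2(\gamma)$ orthogonally, and $f_m$ is the component of $f$ in $\mathcal P_m$. Values such as $q(\omega)$ refer to the formal polynomial, and $\mathrm{He}[q](x)$ to its image.

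For a unit vector $u$ put $a_m(u)=(u\cdot z)^m/\sqrt{m!}$, which has norm 1. For a polynomial $F$ and for $q\in\mathcal P_t$,
$$\mathbb E_\gamma\big[\mathrm{He}[F]\,e_\omega\big]=e^{-|\omega|^2/2}F(i\omega),\qquad e^{-|\omega|^2}q(\omega)^2=\pi_t(|\omega|^2)\langle q,a_t(u)\rangle^2.\tag{3}$$
In particular, $e_\omega$ has squared norm $\pi_t(|\omega|^2)$ in degree $t$.

For $p\in\mathcal P_m$ and $q\in\mathcal P_n$ define $p\circ q=\binom{m+n}{m}^{-1/2}pq$. Under the isometry $a_m(u)\leftrightarrow u^{\otimes m}$ this is the symmetrised tensor product. It therefore extends to a contraction on $\mathcal P_m\otimes\mathcal P_n$, and
$$a_m\circ a_n=a_{m+n},\qquad\langle p\circ q,a_{m+n}\rangle=\langle p,a_m\rangle\langle q,a_n\rangle.\tag{4}$$

### 2.1 Earlier Work on Kernel Selection

Spectral measures have been learned by reweighting features (Băzăvan, Li, and Sminchisescu 2012; Sinha and Duchi 2016; Shilton et al. 2022) and by fitting parametric mixtures (Wilson and Adams 2013). Statistical guarantees are known for tuning spectral mixtures in one dimension (Meyer and Musco 2020) and for adapting to sparse additive structure (Yang and Tokdar 2015). Kothari and Livni (2019) learn kernels efficiently within a symmetric family on the hypercube. None of these works gives a polynomial-time guarantee for kernels with unknown directions.

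The closest algorithmic work is implicit moment estimation (Liu and Li 2022; Diakonikolas and Kane 2024), from which we take the idea of growing a subspace from flattened moment tensors. Diakonikolas and Kane treat sums of finitely many rank-one tensors with nonnegative weights. For positive sums of cosines their running time is exponential in the frequency. Recent work learns positive ReLU networks in fully polynomial time (Zheng 2026; Diakonikolas et al. 2026), allows a few negative weights (arXiv:2612.46329), and uses tensor trains to learn Gaussian location mixtures (Do and Dao 2026). The moment tensors of a sample path are in general indefinite, with no rank bound and no spectral gap, so the arguments based on positivity and finite rank do not apply.

That low-degree terms can lead a learner to high-degree ones is the staircase principle of Abbe, Boix-Adserà, and Misiakiewicz (2022). Some restriction on the problem is to be expected: learning one cosine with $|\omega|$ of order $\sqrt d$ under small adversarial noise is as hard as worst-case lattice problems, via a quantum reduction (Song, Zadik, and Bruna 2021).

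## 3 Grown Hermite Features

### 3.1 Learning the Kernel in the Hermite Domain

We seek, for each $m$, a small subspace $V_m\subset\mathcal P_m$ that captures the vectors $a_m(u)$ favoured by $\rho$. By (4), products of elements of $V_{\lfloor m/4\rfloor}$ supply candidates. To prune them we use the symmetric form $(p,p')\mapsto\langle f,p\circ p'\rangle$ on $\mathcal P_m$. This form depends only on $f_{2m}$, and its Frobenius norm is $\|f_{2m}\|$.

Polynomials are stored as tensor trains. We say that $q$ has *width* $r$ if $q(z)=A_1(z_1)\cdots A_d(z_d)$, where the $A_i$ are matrices of univariate polynomials with at most $r$ rows and columns.

### 3.2 Learning the Kernel from Examples

The parameters are integers $n_*,D,r,S$. Put $Q=D^4d^3$. Given a batch of $S$ examples, let $\bar y_i$ be $y_i$ clipped to $[-S^{1/4},S^{1/4}]$, and set $\operatorname{est}(q)=S^{-1}\sum_i\bar y_i\,\mathrm{He}[q](x_i)$.

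Start from $U_0=V_0=\mathcal P_0$. For $m=1,\dots,n_*$, write $m=4j+l$ with $0\le l\le3$ and perform the following steps.

1. **Grow.** Let $U_m=\operatorname{span}(V_j\circ V_j\circ V_j\circ V_j\circ\mathcal P_l)$, which has dimension at most $Q$. Compute an orthonormal basis $(p_i)$ from the stored description of $V_j$.
2. **Measure.** With a fresh batch, form the symmetric matrix $M_m$ whose entries for $i\le i'$ are $\operatorname{est}(p_i\circ p_{i'})+G_{ii'}/Q$. The $G_{ii'}$ are fresh independent standard Gaussians.
3. **Select.** Let $W_m\subset U_m$ be spanned by the $D$ eigenvectors of $M_m$ with the largest absolute eigenvalues. If $\dim U_m\le D$, take $W_m=U_m$.
4. **Compress.** View an orthonormal basis of $W_m$ as a tensor with one mode for each variable, in the basis $z_i^k/\sqrt{k!}$ with $k\le m$, and a final mode indexing the basis. For $i=1,\dots,d$, flatten the current tensor with the first $i$ modes as rows. Project it onto its leading left singular vectors, keeping at most $r$ and only those with nonzero singular value. Let $V_m$ be spanned by the degree-$m$ parts of the resulting polynomials.

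The learned feature space is $\mathcal U=\bigoplus_{n\le n_*}U_n$. The predictor is $\hat f=\sum_p\operatorname{est}(p)\,p$, summed over the orthonormal bases of the $U_n$ and computed from one more fresh batch.

## 4 Theoretical Analysis

Our main result is that GHF finds a cover for the unknown kernel.

**Theorem 1.** *Let $K$ be a mixture of Gaussian kernels. Let $f=f^\circ+g$, where $g\sim\mathrm{GP}(K)$ and $f^\circ$ is a fixed or random function independent of $g$. Given $f$, let the examples be i.i.d. with $x\sim\gamma$ and $\mathbb E[y\mid x,f]=f(x)$, and suppose that $\mathbb Ey^4\le100$. For each $\varepsilon\in(0,1)$ there are parameters, depending only on $d$ and $\varepsilon$, for which GHF uses $\mathrm{poly}(d,1/\varepsilon)$ examples and operations and satisfies*
$$\mathbb P(\mathcal U\text{ is an }\varepsilon\text{-cover for }K)\ge1-\varepsilon,\qquad\mathbb E\|\hat f-\Pi_{\mathcal U}f\|^2\le\varepsilon.$$

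In the next two theorems the inputs are standard Gaussian, and the label noise is independent $N(0,\sigma^2)$ with $\sigma\le1$.

**Theorem 2.** *Let $f\sim\mathrm{GP}(K)$ for a normalised translation-invariant kernel $K$ with spectral measure $\rho$, and let $L\ge1$. Assume one of the following.*

*(a) $\rho=\mu\hat\rho$, where $\hat\rho$ is the spectral measure of a normalised mixture of Gaussian kernels, $\mu\ge1/L$ and $\int\mu^2d\hat\rho\le L$.*

*(b) $K=(1-1/L)K_0+K_0^\sharp/L$, where $K_0$ is any normalised translation-invariant kernel with $\int|\omega|\,d\rho_0\le L$.*

*Given only $d,N,L,\varepsilon$, GHF uses $\mathrm{poly}(d,N,L,1/\varepsilon)$ examples and operations and achieves*
$$\mathbb E\|\hat f-f\|^2\le\sum_{j>N}\lambda_j(K)+\varepsilon\le R_N(K)+\varepsilon.$$

Case (a) with $L=1$ covers every normalised mixture of Gaussian kernels. For general $L$ it has the form used by TRF, a weight function times a reference measure, except that the reference is now unknown as well.

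**Theorem 3.** *Let $K_0$ be any normalised translation-invariant kernel with $\int|\omega|\,d\rho_0\le L$, and let $f^\circ$ be any fixed function in the unit ball of $\mathcal H_{K_0}$. Let $f=f^\circ+sg$ with $g\sim\mathrm{GP}(K_0^\sharp)$ and $s\in(0,1)$. Given only $d,L,s$, GHF achieves $\mathbb E\|\hat f-f^\circ\|^2\le12s^2$ with $\mathrm{poly}(d,1+L,1/s)$ examples and operations.*

The proof of Theorem 1 has three parts.

1. A test polynomial that matters at a high degree has fresh variance at its own degree (section 4.1).
2. The selection step discards no direction whose square has substantial fresh variance (section 4.2).
3. Growth and compression amplify errors by only a constant factor in each of logarithmically many generations (section 4.3).

### 4.1 Properties of Gaussian Kernels

Write $\Delta=\Delta(\Sigma)=\det(I+4\Sigma)^{1/2}$. We repeatedly use the following fact. For i.i.d. random vectors $\psi,\psi'$ in a Hilbert space,
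$$\|\mathbb E\psi\psi^*\|_{\rm op}^2\le\|\mathbb E\psi\psi^*\|_F^2=\mathbb E|\langle\psi,\psi'\rangle|^2.\tag{5}$$

**Lemma 4.** *For every $\Sigma\succeq0$, $\alpha\in[0,1]$, $\omega\in\mathbb R^d$ and unit $p\in L^2(\gamma)$:*

*(i) $\|T_\Sigma\|_{\rm op}\le\Delta^{-1/2}$;*

*(ii) $T_{\alpha\Sigma}\preceq\Delta\,T_\Sigma^{1/2}$;*

*(iii) $|\langle p,e_\omega\rangle|^2\le2(1+2|\omega|)^{1/2}\langle p,T_{\omega\omega^{\rm T}}p\rangle^{1/2}$.*

*Proof.* We have $\langle e_\omega,e_{\omega'}\rangle=e^{-|\omega-\omega'|^2/2}$ and $\mathbb Ee^{-|\omega-\omega'|^2}=1/\Delta$ for independent $\omega,\omega'\sim N_\Sigma$. So (5) gives (i).

Next take $d=1$ and $\Sigma=\lambda>0$; the case $\lambda=0$ is trivial. We use the standard eigenexpansion of the Gaussian kernel (Zhu et al. 1998). Put
$$v=\sqrt{1+4\lambda},\qquad b=\frac{v-1}{v+1},\qquad\xi=\omega\sqrt{v/\lambda}.$$
The functions $\phi_j(\omega)=v^{1/4}e^{-b\xi^2/(2+2b)}\mathrm{He}_j(\xi)/\sqrt{j!}$ are orthonormal in $L^2(N_\lambda)$. With $X=(\xi+\xi')/\sqrt2$ and $Y=(\xi-\xi')/\sqrt2$, Mehler's formula states that for $0\le c<1$,
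$$\sum_j\frac{c^j}{j!}\mathrm{He}_j(\xi)\mathrm{He}_j(\xi')=\frac1{\sqrt{1-c^2}}\exp\Big(\frac{cX^2}{2(1+c)}-\frac{cY^2}{2(1-c)}\Big).$$
Taking $c=b$ gives $\langle e_\omega,e_{\omega'}\rangle=\sum_j\tau_j\phi_j(\omega)\phi_j(\omega')$ with $\tau_j=(1-b)b^j$. In a suitable orthonormal basis, therefore, $e_\omega=(\tau_j^{1/2}\phi_j(\omega))_j$ and $T_\lambda=\operatorname{diag}(\tau_j)$.

Write $e_\omega=T_\lambda^{1/4}\psi_\omega$ with $\psi_\omega=(\tau_j^{1/4}\phi_j(\omega))_j$. Taking $c=\sqrt b$ gives
$$0<\langle\psi_\omega,\psi_{\omega'}\rangle\le\sqrt v\,e^{A(X^2-Y^2)/2},\qquad A=\frac c{1+c}-\frac{c^2}{1+c^2}=\frac{c}{v(1+c)^2}.\tag{6}$$
For independent $\omega,\omega'\sim N_{\alpha\lambda}$, the variables $X,Y$ are independent $N(0,\alpha v)$. Since $2Av\le2c/(1+c^2)$, we have $1-4A^2v^2\ge v^{-2}$. Hence
$$\mathbb E\langle\psi_\omega,\psi_{\omega'}\rangle^2\le v(1-4A^2\alpha^2v^2)^{-1/2}\le v^2.$$
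By (5), $T_{\alpha\lambda}=T_\lambda^{1/4}(\mathbb E\psi\psi^*)T_\lambda^{1/4}\preceq vT_\lambda^{1/2}$. Tensoring over an eigenbasis of $\Sigma$ proves (ii).

For (iii), work in the variable $u\cdot x$ with $\lambda=|\omega|^2$. Then (6) gives $\|\psi_{|\omega|}\|^2\le\sqrt v\,e^{Av}\le2\sqrt v$. Finally, $\|T_\lambda^{1/4}p\|^2\le\langle p,T_\lambda p\rangle^{1/2}$ and $v\le1+2|\omega|$. ∎

For $q\in\mathcal P_t$ define the *innovation*
$$I_\Sigma(q)=\min_{\deg q'\le t/4}\int e^{-|\omega|^2}\big(q(\omega)-q'(\omega)\big)^2N_\Sigma(d\omega),$$
where the minimum is over real polynomials.

**Lemma 5.** *If $1\le t\le n$, $q\in\mathcal P_t$ and $\|q\|\le1$, then*
$$\int\pi_n(|\omega|^2)\langle q,a_t(u)\rangle^2N_\Sigma(d\omega)\le2\Delta^2I_\Sigma(q)^{1/240}.$$

*Proof.* Let $E=\langle q,T_\Sigma q\rangle$ and $I=I_\Sigma(q)$, so that $I\le E\le1$.

We have $\pi_n(n\theta)=\pi_n(n)(\theta e^{1-\theta})^n$, where $\theta e^{1-\theta}\le1$ and $\pi_n(n)$ decreases in $n$. Thus $\pi_n(\lambda)\le\pi_t(\lambda t/n)$. By (1), (3) and Lemma 4(ii), the left side of the lemma is at most
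$$\langle q,T_{(t/n)\Sigma}\,q\rangle\le\Delta E^{1/2}.$$
It now suffices to prove $E\le3\Delta I^{1/120}$.

Rotate so that $\Sigma=\operatorname{diag}(\lambda_i)$, and drop the coordinates with $\lambda_i=0$. Put $w_i=2\lambda_i/(1+2\lambda_i)$ and $Z=\prod_i(1-w_i)^{1/2}\ge1/\Delta$. Then $e^{-|\omega|^2}N_\Sigma=ZN'$, where $N'=N(0,\operatorname{diag}(w_i/2))$. We give two bounds on $E$.

*A bound for small $t$.* Write $q=\sum_\beta q_\beta z^\beta/\sqrt{\beta!}$. In $L^2(N')$, the squared distance from $q$ to the polynomials of degree less than $t$ is $\sum_\beta q_\beta^2(w/2)^\beta$. Hence $I\ge Z2^{-t}\sum_\beta q_\beta^2w^\beta$.

Let $\chi_\omega=e^{-|\omega|^2/2}(w^{-\beta/4}\omega^\beta/\sqrt{\beta!})_\beta$, indexed by all multi-indices. For independent $\omega,\omega'\sim N_\Sigma$,
$$\mathbb E\langle\chi_\omega,\chi_{\omega'}\rangle^2=Z^2\,\mathbb E_{N'\otimes N'}\exp\Big(2\sum_i\frac{\omega_i\omega_i'}{\sqrt{w_i}}\Big)=Z^2\prod_i(1-w_i)^{-1/2}=Z\le1.$$
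Also $E=\mathbb E\langle\chi_\omega,(w^{\beta/4}q_\beta)_\beta\rangle^2$. By (5) and Cauchy–Schwarz, $E\le\sum_\beta q_\beta^2w^{\beta/2}\le(\sum_\beta q_\beta^2w^\beta)^{1/2}$. Therefore
$$E^2\le\Delta\,2^tI.\tag{7}$$

*A bound for large $t$.* Let $q'$ be the orthogonal projection of $q$ in $L^2(ZN')$ onto the polynomials of degree at most $t/4$. Both $q$ and $q'$ have norm at most 1 in that space, and $E-I=\int qq'\,Z\,dN'$.

Let $B=\{|\omega|^2\le3t/4\}$. By (3),
$$\int_Bq^2\,Z\,dN'\le\big(\tfrac34e^{1/4}\big)^t\le e^{-t/30}.$$
Gaussian hypercontractivity gives $\|q'\|_{L^4(N')}^2\le3^{t/4}\|q'\|_{L^2(N')}^2$ (Janson 1997, Chapter 5). Moreover $N'(B^c)\le e^{-3t/4}/Z$. By Cauchy–Schwarz,
$$\int_{B^c}q'^2\,Z\,dN'\le3^{t/4}e^{-3t/8}Z^{-1/2}\le\Delta^{1/2}e^{-t/30}.$$
Splitting $\int qq'\,Z\,dN'$ over $B$ and $B^c$ gives
$$E\le I+2\Delta e^{-t/60}.\tag{8}$$

If $2^t\le I^{-1/2}$, then (7) gives $E\le\Delta^{1/2}I^{1/4}$. Otherwise $e^{-t}\le I^{1/2}$, and (8) gives $E\le I+2\Delta I^{1/120}$. In both cases $E\le3\Delta I^{1/120}$. ∎

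### 4.2 Properties of the Selection Step

Bertini's theorem says that a generic member of a linear family of quadrics is singular only at points where all members vanish. We need a quantitative form that does not depend on the dimension. The lemma below is in the spirit of the Wegner (1981) estimate, but requires no positivity.

**Lemma 6.** *Let $M_0$ be a fixed symmetric matrix, and let $H$ be a centred Gaussian symmetric matrix with $\mathbb E\|H\|_F^2\le1$. Put $\mathcal V(p)=\mathbb E(p^{\rm T}Hp)^2$. For $\delta\in(0,1]$ and $\theta>0$,*
$$\mathbb P\big(\exists p:\ |p|=1,\ |(M_0+H)p|\le\theta,\ \mathcal V(p)\ge\delta^2\big)\lesssim\theta\,\delta^{-8}.$$

*Proof.* Write $H=\sum_ls_lA_l$, where the $A_l$ are symmetric and Frobenius-orthonormal, the $s_l\sim N(0,\sigma_l^2)$ are independent, and $\sum_l\sigma_l^2\le1$. Put $\kappa=\delta/2$.

For unit $p$ we have $\mathcal V(p)=\sum_l\sigma_l^2(p^{\rm T}A_lp)^2$ and $\sum_l(p^{\rm T}A_lp)^2\le1$. The terms with $\sigma_l<\kappa$ contribute at most $\kappa^2$, and so do those with $|p^{\rm T}A_lp|<\kappa$. Hence $\mathcal V(p)\ge\delta^2$ forces both $\sigma_l\ge\kappa$ and $|p^{\rm T}A_lp|\ge\kappa$ for some $l$. At most $\kappa^{-2}$ indices have $\sigma_l\ge\kappa$.

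Fix such an index and condition on the other coefficients, so that the matrix is $M'+sA$. Call $s$ *bad* if some unit $p$ has $|(M'+sA)p|\le\theta$ and $|p^{\rm T}Ap|\ge\kappa$. Let $J=\lfloor4/\kappa^2\rfloor+1$. Suppose that there are $J$ bad values $t_1,\dots,t_J$ at mutual distance at least $\ell=4J\theta/\kappa$, with witnesses $p_1,\dots,p_J$. By symmetry,
$$(t_i-t_j)\,p_i^{\rm T}Ap_j=p_j^{\rm T}(M'+t_iA)p_i-p_i^{\rm T}(M'+t_jA)p_j.$$
So $\Gamma=[p_i^{\rm T}Ap_j]$ has off-diagonal entries of modulus at most $\kappa/(2J)$, and diagonal entries of modulus at least $\kappa$. All its singular values are thus at least $\kappa/2$.

Factor $[p_1\cdots p_J]=OR$, where $O$ has orthonormal columns and $R$ is square. Hadamard's inequality gives $|\det R|\le1$. By the arithmetic-geometric mean inequality,
$$\kappa/2\le|\det\Gamma|^{1/J}\le|\det O^{\rm T}AO|^{1/J}\le\|A\|_F/\sqrt J=1/\sqrt J.$$
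This contradicts the choice of $J$.

The bad set is therefore covered by fewer than $J$ intervals of length $2\ell$. The density of $s$ is at most $1/\kappa$. Summing over $l$ bounds the probability by $\kappa^{-2}\cdot2J\ell/\kappa\lesssim\theta\delta^{-8}$. ∎

### 4.3 Growth and Compression

Fix a measure $\eta$ of mass at most 1 on frequencies. For a subspace $X\subset\mathcal P_m$ define
$$\operatorname{err}(X)=\sup_{p\in\mathcal P_m\ominus X,\ \|p\|\le1}\Big(\int\langle p,a_m(u)\rangle^2d\eta\Big)^{1/2}=\sup_{\|\varphi\|_{L^2(\eta)}\le1}\operatorname{dist}\Big(\int\varphi\,a_m\,d\eta,\ X\Big).$$
The two expressions agree by duality.

**Lemma 7.** *Let $\kappa_*=d\sqrt{(n_*+1)D/r}$. For every outcome of the algorithm and $1\le m\le n_*$,*
$$\operatorname{err}(U_m)\le4\operatorname{err}(V_{\lfloor m/4\rfloor}),\qquad\operatorname{err}(V_m)\le2\operatorname{err}(W_m)+\sqrt{\kappa_*}.$$

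*Proof.* Fix $\varphi$ with $\|\varphi\|_{L^2(\eta)}\le1$, and let $h=\int\varphi\,a_m\,d\eta$.

Write $a_m=a_j\circ a_j\circ a_j\circ a_j\circ a_l$, and replace the four factors $a_j$ by $\Pi_{V_j}a_j$ one at a time. The final integral lies in $U_m$. Each replacement changes it by the image, under a contraction, of
$$\int\varphi\,(I-\Pi_{V_j})a_j\otimes b\;d\eta,\qquad\text{where }\|b(u)\|\le1.$$
Expand $b$ in an orthonormal basis, with coordinates $b_k$. The squared norm of this integral is at most $\operatorname{err}(V_j)^2\sum_k\|\varphi b_k\|_{L^2(\eta)}^2\le\operatorname{err}(V_j)^2$. This proves the first bound.

In the compression step, the space retained at cut $i$ lies in the tensor product of the space retained at cut $i-1$ with mode $i$. The whole step therefore applies a single orthogonal projector $P$ to $W_m$.

The initial tensor has squared Frobenius norm at most $D$, so the piece discarded at each cut has operator norm at most $\sqrt{D/r}$ across that cut. By the binomial theorem, $a_m(u)$ has rank at most $m+1$ across every cut, and hence nuclear norm at most $\sqrt{m+1}$. Summing over the cuts gives
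$$|\langle a_m(u),(I-P)w\rangle|\le\kappa_*\|w\|\qquad(w\in W_m).$$
Take $w=\Pi_{W_m}h$ and $\varrho=\|(I-P)w\|$. Since $\int|\varphi|\,d\eta\le1$ and $\|w\|\le1$,
$$\varrho^2=\langle h,(I-P)w\rangle+\langle w-h,(I-P)w\rangle\le\kappa_*+\varrho\operatorname{err}(W_m).$$
Thus $\varrho\le\operatorname{err}(W_m)+\sqrt{\kappa_*}$, and $\|h-Pw\|\le2\operatorname{err}(W_m)+\sqrt{\kappa_*}$. Replacing $Pw$ by its degree-$m$ part, which lies in $V_m$, does not increase this distance. ∎

### 4.4 Convergence to a Cover

We now prove Theorem 1, leaving the operation count to section 5. We use two auxiliary parameters, $\Lambda\ge1$ and $\delta\in(0,1]$.

**Sampling error.** Let $\|q\|\le1$, with $q$ independent of the current batch given $f$. Conditionally on $f$ and the past, $\operatorname{est}(q)$ has variance at most $S^{-1/2}$ and squared bias at most $\mathbb E[(y-\bar y)^2\mid f]$. The latter has mean at most $100S^{-1/2}$. Hence
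$$\mathbb E\big(\operatorname{est}(q)-\langle f,q\rangle\big)^2\lesssim S^{-1/2},\qquad\mathbb E\|\hat f-\Pi_{\mathcal U}f\|^2\lesssim n_*QS^{-1/2}.\tag{9}$$

Define the *ideal run* by replacing $\operatorname{est}(p_i\circ p_{i'})$ with $\langle f,p_i\circ p_{i'}\rangle$ in step 2. Two Gaussian vectors with covariance $Q^{-2}I$ have total variation distance at most $Q$ times the distance between their means. Coupling the two runs round by round, given $f$, and applying (9), they produce the same subspaces except with probability $\lesssim n_*Q^2S^{-1/4}$. From now on we analyse the ideal run.

**Fresh randomness.** Fix $m$ and put $t=2m$. Let
$$\zeta=g_t-\mathbb E[g_t\mid g_k:k\le t/4],\qquad I(q)=\operatorname{Var}\langle\zeta,q\rangle\quad(q\in\mathcal P_t).$$
The space $U_m$ and its basis depend only on rounds $\lfloor m/4\rfloor,\lfloor m/16\rfloor,\dots$. These rounds read $f$ only in degrees at most $2\lfloor m/4\rfloor\le t/4$.

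Condition on $f^\circ$, on the components $g_k$ with $k\le t/4$, and on all the noise matrices $G$. Then $U_m$ is fixed, while $\zeta$ keeps its centred Gaussian law. So $M_m=M_0+H$, where $M_0$ is fixed and $H=[\langle\zeta,p_i\circ p_{i'}\rangle]$. Here $\mathbb E\|H\|_F^2\le\mathbb E\|g_t\|^2\le1$ and $\mathcal V(p)=I(p\circ p)$.

Unconditionally $\mathbb E\|M_m\|_F^2\lesssim1$, so $\|M_m\|_F\le D^{1/4}$ except with probability $\lesssim D^{-1/2}$. In that case every unit $p\in U_m\ominus W_m$ satisfies $|M_mp|\le\|M_m\|_F/\sqrt D\le D^{-1/4}$. Apply Lemma 6 and take a union bound over $m$. Except with probability $\lesssim n_*D^{-1/4}\delta^{-8}$,
$$I(p\circ p)<\delta^2\qquad\text{for all }m\le n_*\text{ and all unit }p\in U_m\ominus W_m.\tag{10}$$
Assume (10) for the rest of the proof.

The quantity $I(q)$ is the minimum of $\operatorname{Var}\langle g,q-F\rangle$ over real polynomials $F$ of degree at most $t/4$. We have $|q(i\omega)-F(i\omega)|\ge|q(\omega)-\operatorname{Re}(i^{-t}F(i\omega))|$. So (1) and (3) give
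$$I(q)\ge\int I_\Sigma(q)\,\nu(d\Sigma).\tag{11}$$

**Propagation.** Split the mixture according to whether $\Delta(\Sigma)\le\Lambda$. Let $\rho'$ and $T'$ be the spectral measure and operator of the part with $\Delta\le\Lambda$. By Lemma 4(i), the other part has operator norm at most $\Lambda^{-1/2}$.

Fix $n\le n_*$ and define $\operatorname{err}$ using $\eta=\pi_n(|\omega|^2)\rho'(d\omega)$. Let $2\le2m\le n$, and let $p\in U_m\ominus W_m$ be a unit vector. By (4) and Cauchy–Schwarz, followed by Lemma 5, Jensen's inequality, (11) and (10),
$$\int\langle p,a_m\rangle^2d\eta\le\Big(\int\langle p\circ p,a_{2m}\rangle^2d\eta\Big)^{1/2}\le\big(2\Lambda^2\delta^{1/120}\big)^{1/2}\le\beta_*^2,$$
where $\beta_*=2\Lambda\delta^{1/480}$. Splitting a vector orthogonal to $W_m$ into its parts in $U_m$ and orthogonal to $U_m$ gives $\operatorname{err}(W_m)\le\operatorname{err}(U_m)+\beta_*$. With Lemma 7,
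$$\operatorname{err}(V_m)\le8\operatorname{err}(V_{\lfloor m/4\rfloor})+2\beta_*+\sqrt{\kappa_*},\qquad\operatorname{err}(V_0)=0.$$
This recursion has $\lfloor\log_4m\rfloor+1$ steps, so $\operatorname{err}(V_m)\le\frac87m^{3/2}(2\beta_*+\sqrt{\kappa_*})$. Taking $m=\lfloor n/4\rfloor$ and using Lemma 7 once more,
$$\operatorname{err}(U_n)\le n^{3/2}\big(2\beta_*+\sqrt{\kappa_*}\big).\tag{12}$$

**The cover.** Let $p\perp\mathcal U$ be a unit vector. For $n\le n_*$ its component $p_n$ is orthogonal to $U_n$. By (1) and (3), $\langle p_n,T'p_n\rangle^{1/2}$ is at most the right side of (12).

If $\Delta\le\Lambda$ then $\operatorname{tr}\Sigma\le\Lambda^2$. By Markov's inequality, the trace of $T'$ over degrees above $n_*$ is
$$\int\sum_{n>n_*}\pi_n(|\omega|^2)\,d\rho'\le\Lambda^2/n_*.$$
The triangle inequality now gives
$$\langle p,T_Kp\rangle^{1/2}\le\Lambda^{-1/4}+\Lambda n_*^{-1/2}+2(n_*+1)^{5/2}\beta_*+(n_*+1)^{5/2}\sqrt{\kappa_*}.$$

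Choose $\Lambda$, $n_*$ and $\delta$, in this order, to make each of the first three terms at most $\varepsilon/4$. Choose $D$ so that (10) fails with probability at most $\varepsilon/2$. Choose $r$ to make the last term at most $\varepsilon/4$. Finally choose $S$ so that the coupling fails with probability at most $\varepsilon/2$ and the second bound in (9) is at most $\varepsilon$. Each of $\Lambda,n_*,1/\delta,D,r,S$ is polynomial in $d$ and $1/\varepsilon$. ∎

### 4.5 Convergence to the Known-Kernel Risk

Integrating Lemma 4(iii) against $\rho_0$ and using Cauchy–Schwarz gives, for unit $p$ and $\int|\omega|\,d\rho_0\le L$,
$$\langle p,T_{K_0}p\rangle\le2\sqrt{1+2L}\,\langle p,T_{K_0^\sharp}p\rangle^{1/2}.\tag{13}$$

*Proof of Theorem 2.* Let $\hat K$ be the kernel of $\hat\rho$ in case (a), and $K_0^\sharp$ in case (b). In both cases $f$ has the law of $f^\circ+g$, with independent summands and $g\sim\mathrm{GP}(\hat K/L)$. Also $\mathbb Ey^4\le12$.

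Apply Theorem 1 with accuracy $\varepsilon'$. With probability at least $1-\varepsilon'$, every unit $p\perp\mathcal U$ has $\langle p,T_{\hat K}p\rangle\le L\varepsilon'^2$. In case (a), Cauchy–Schwarz and $|\langle p,e_\omega\rangle|\le1$ give $\langle p,T_Kp\rangle\le L\varepsilon'$. In case (b), (13) gives $\langle p,T_Kp\rangle\le5L\varepsilon'$. So $\mathcal U$ is a $\sqrt{5L\varepsilon'}$-cover for $K$.

Let $h$ be the projection of $f$ onto the eigenfunctions of $T_K$ with eigenvalue at least $\varepsilon/(2N)$. Then
$$\|h\|_{\mathcal H_K}\le\sqrt{2N/\varepsilon}\,\|f\|,\qquad\mathbb E\|f-h\|^2\le\sum_{j>N}\lambda_j(K)+\varepsilon/2.$$
Put $\vartheta=\sqrt{10LN\varepsilon'/\varepsilon}$ and suppose $\vartheta\le1$. On the cover event,
$$\operatorname{dist}(f,\mathcal U)^2\le(\|f-h\|+\vartheta\|f\|)^2\le\|f-h\|^2+3\vartheta\|f\|^2.$$
The complementary event contributes at most $\sqrt{3\varepsilon'}$ to the mean, because $\mathbb E\|f\|^4\le3$. Since $\hat f\in\mathcal U$,
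$$\mathbb E\|\hat f-f\|^2\le\sum_{j>N}\lambda_j(K)+\varepsilon/2+3\vartheta+\sqrt{3\varepsilon'}+\varepsilon'.$$
Take $\varepsilon'$ to be a small constant multiple of $\varepsilon^3/(LN)$, and use (2). ∎

*Proof of Theorem 3.* We have $|f^\circ|\le1$ pointwise, so $\mathbb Ey^4\le25$. Apply Theorem 1 to the kernel $s^2K_0^\sharp$ with accuracy $s^3/(2\sqrt{1+2L})$. By (13), $\mathcal U$ is an $s$-cover for $K_0$ with probability at least $1-s^2$. Hence $\mathbb E\operatorname{dist}(f^\circ,\mathcal U)^2\le2s^2$. To finish, square and average the bound
$$\|\hat f-f^\circ\|\le\|\hat f-\Pi_{\mathcal U}f\|+\operatorname{dist}(f^\circ,\mathcal U)+s\|g\|.\qquad∎$$

## 5 Training Considerations

It remains to count operations. All polynomials that occur have degree at most $2n_*$. The following tasks take time polynomial in $d$, $n_*$ and the widths involved.

- Sums and products are formed by direct sums and Kronecker products of the matrices $A_i$. Widths add and multiply, respectively.
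- The degree-$m$ part of a polynomial is extracted by tracking the running degree. This multiplies the width by $m+1$.
- Inner products are computed by contracting one variable at a time.
- The value $\mathrm{He}[q](x)$ is computed by substituting $\mathrm{He}_k(x_i)$ for $z_i^k$ in $A_i$.
- The truncations in step 4 are tensor-train rounding (Oseledets 2011), and return polynomials of width at most $r$.

It follows that every $V_m$ has a spanning set of at most $D$ polynomials of width at most $r_0=r(n_*+1)$. Then $U_m$ has a spanning set of at most $Q$ polynomials of width at most $r_0^4$. Every element of $U_m$, including the basis and the selected eigenvectors, has width at most $Qr_0^4$. The test polynomials $p_i\circ p_{i'}$ have width at most $Q^2r_0^8$.

Compression resets the width in each round, so these bounds do not compound. GHF uses $(n_*+1)S$ examples and $\mathrm{poly}(d,n_*,D,r,S)$ operations, which completes the proof of Theorem 1. Truncations that preserve overlaps with low-rank tensors, as in Lemma 7, are also used by Bakshi et al. (2025).

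## 6 Comparison with Random Features

In place of experiments we compare guarantees on a concrete family. For unit vectors $u_1,\dots,u_k$ and $R\ge1$ let
$$K(x,x')=\frac1k\sum_{i=1}^ke^{-R^2(u_i\cdot(x-x'))^2/2}.$$
By the proof of Lemma 4, each Gaussian kernel in this average has eigenvalues $(1-b)b^j$ with $1-b\ge1/(2R)$. The eigenvalue tail in (2) is thus at most $\varepsilon$ for $N=k\lceil2R\log(1/\varepsilon)\rceil$. By Theorem 2, GHF learns a sample path to error $2\varepsilon$ in time $\mathrm{poly}(d,k,R,1/\varepsilon)$, however the directions are arranged.

Reweighting fails already for $k=1$. The argument is a standard dimension count, similar to that of Yehudai and Shamir (2019).

**Proposition 8.** *Let $d\ge100$, $n_0=\lfloor d/100\rfloor$, $k=1$ and $R=\sqrt d$. Let $u_1$ be uniform on the sphere and $f\sim\mathrm{GP}(K)$. Suppose an estimator takes values in a random subspace $X$ that is independent of $(u_1,f)$ and has dimension at most $50^{n_0}/100$. Then its mean squared error is at least $0.6$.*

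*Proof.* We have $f=\sum_nc_na_n(u_1)$, where $(c_n)$ is independent of $u_1$ and $\mathbb Ec_n^2=\mathbb E_{\xi\sim N(0,1)}\pi_n(d\xi^2)$. Split $f=f_{<}+f_{\ge}$ at degree $n_0$. First,
$$\mathbb E\|f_<\|^2\le\frac1{\sqrt{2\pi d}}\sum_{n<n_0}\frac{\Gamma(n+\frac12)}{n!}=\frac{2\Gamma(n_0+\frac12)}{\sqrt{2\pi d}\,\Gamma(n_0)}\le\sqrt{n_0/d}\le0.1.$$
Second, for an independent copy $(u_1',f')$,
$$\mathbb E\langle f_\ge,f'_\ge\rangle^2\le\mathbb E(u_1\cdot u_1')^{2n_0}\le(2n_0/d)^{n_0}\le50^{-n_0}.$$
By (5), the covariance of $f_\ge$ has squared Frobenius norm at most $50^{-n_0}$. Cauchy–Schwarz then gives $\mathbb E\|\Pi_Xf_\ge\|^2\le0.1$. So $\mathbb E\|\Pi_Xf\|^2\le0.4$, whereas $\mathbb E\|f\|^2=1$. ∎

This applies to TRF for every meta-kernel and every weighting, provided its reference density is fixed in advance. It also applies to every fixed kernel, with $X$ the span of its sections at the training inputs. On this family TRF needs $e^{\Omega(d)}$ features and a fixed kernel needs $e^{\Omega(d)}$ examples, while GHF runs in polynomial time.

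## 7 Conclusion

For Gaussian inputs and Gaussian process targets, not knowing the kernel costs only a polynomial overhead in data and time, uniformly over all mixtures of Gaussian kernels. After a small perturbation along length-scales, the same holds for every translation-invariant kernel of polynomially bounded mean frequency. Regularity of the spectral measure, which TRF uses to prevent over-fitting, thus also has a computational role: it lets low frequencies guide the search for high ones. We leave open the optimal polynomial overhead, the bit complexity, and the extension to other input distributions.

## References

Abbe, E.; Boix-Adserà, E.; and Misiakiewicz, T. 2022. The merged-staircase property: a necessary and nearly sufficient condition for SGD learning of sparse functions on two-layer neural networks. In *COLT*.

arXiv:2612.46329. Learning ReLU networks with few negative output weights in polynomial time. Preprint.

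Bakshi, A.; et al. 2025. Learning the closest product state. In *STOC*. arXiv:2411.04283.

Băzăvan, E. G.; Li, F.; and Sminchisescu, C. 2012. Fourier kernel learning. In *ECCV*.

Diakonikolas, I.; Diakonikolas, J.; Wang, P.; and Zarifis, N. 2026. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.

Diakonikolas, I.; and Kane, D. M. 2024. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.

Do, N. T.; and Dao, Q. H. 2026. Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890.

Janson, S. 1997. *Gaussian Hilbert Spaces*. Cambridge University Press.

Kothari, P. K.; and Livni, R. 2019. On the expressive power of kernel methods and the efficiency of kernel learning by association schemes. arXiv:1902.04782.

Liu, A.; and Li, J. 2022. Clustering mixtures with almost optimal separation in polynomial time. In *STOC*.

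Meyer, R. A.; and Musco, C. 2020. The statistical cost of robust kernel hyperparameter tuning. arXiv:2006.08035.

Micchelli, C. A.; and Wahba, G. 1981. Design problems for optimal surface interpolation. In *Approximation Theory and Applications*.

Oseledets, I. V. 2011. Tensor-train decomposition. *SIAM Journal on Scientific Computing*, 33(5).

Rahimi, A.; and Recht, B. 2007. Random features for large-scale kernel machines. In *NIPS*.

Shilton, A.; Gupta, S.; Rana, S.; Venkatesh, A. K.; and Venkatesh, S. 2022. TRF: Learning kernels with tuned random features. In *AAAI*.

Sinha, A.; and Duchi, J. C. 2016. Learning kernels with random features. In *NIPS*.

Song, M. J.; Zadik, I.; and Bruna, J. 2021. On the cryptographic hardness of learning single periodic neurons. In *NeurIPS*.

Wegner, F. 1981. Bounds on the density of states in disordered systems. *Zeitschrift für Physik B*, 44.

Wilson, A. G.; and Adams, R. P. 2013. Gaussian process kernels for pattern discovery and extrapolation. In *ICML*.

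Yang, Y.; and Tokdar, S. T. 2015. Minimax-optimal nonparametric regression in high dimensions. *Annals of Statistics*, 43(2).

Yehudai, G.; and Shamir, O. 2019. On the power and limitations of random features for understanding neural networks. In *NeurIPS*.

Zheng, Z. 2026. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116.

Zhu, H.; Williams, C. K. I.; Rohwer, R. J.; and Morciniec, M. 1998. Gaussian regression and optimal finite dimensional linear models. In *Neural Networks and Machine Learning*.
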